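\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\biboptions{authoryear}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\wm}{w_{\max}}
\newcommand{\pmx}{p_{\max}}
\newcommand{\len}[1]{\langle #1\rangle}

\begin{document}

\begin{frontmatter}
\title{Near-optimal maximal solutions and the local hardness of the 0-1 knapsack problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Features such as the number of inclusionwise maximal solutions help to predict the running time of particular knapsack solvers. We ask whether a feature can describe hardness for all algorithms. Since an algorithm can store the answer to any single instance, we study the worst case over small perturbations of an instance. Our feature is the number $N$ of solutions that nearly fill the knapsack and are nearly optimal, at a tolerance $\delta$ that is inverse polynomial in the number of items $n$. It can be computed in polynomial time, up to a factor three in the tolerance, and one algorithm solves all instances within distance $\delta/3$ in $N+1$ times polynomial time. Our main result is a converse that needs no structural assumption on the instance. Once $N$ exceeds a quasi-polynomial threshold, the instances within distance $n^2\delta$ encode every subset sum instance with $\Omega(\log N/\log^3 n)$ numbers. If $N\geq 2^{n^{\varepsilon}}$ for a fixed $\varepsilon>0$, this improves to $\Omega(\log N)$ numbers. In the latter range, under the nonuniform Exponential Time Hypothesis and up to the stated change of radius, the best possible running time near the instance is therefore $N^{\Theta(1)}$. Under the same hypothesis, we characterize the families of instances whose small perturbations can all be solved in quasi-polynomial or in subexponential time.
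\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{sec:intro}
An instance $I=(w,p,c)$ of the 0-1 knapsack problem has $n$ items with weights $w=(w_1,\ldots,w_n)$ and profits $p=(p_1,\ldots,p_n)$, and a capacity $c$. The task is to compute
$$\max\{\,p\cdot x \;:\; w\cdot x\leq c,\ x\in\{0,1\}^n\,\}.$$
All data are positive rationals. We write $\wm$ and $\pmx$ for the largest weight and profit, and $\len{I}$ for the encoding length. A \emph{solution} is any vector in $\{0,1\}^n$, feasible or not. Logarithms have base two.

Although the problem is NP-hard, good solvers dispose of most benchmark instances quickly. This led \cite{Pisinger:2005} to ask where the hard instances are, and led \cite{Smith-Miles:2021} to look for numerical features that locate them. \cite{Jooken:2022} built instances that are very hard in practice by making all solutions of the following kind nearly optimal.

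\begin{definition}
An \emph{inclusionwise maximal solution} (IMS) is a feasible solution in which every unselected item is heavier than the unused capacity. The set of all IMSs is denoted by $X$.
\end{definition}

\cite{Jooken:2023} then derived features from $X$, including $|X|$ and the distribution of the IMS weights, and showed that their features help to predict the running time of the solver \textit{\textbf{Combo}} \citep{Martello:1999}. They point out two limitations. Firstly, one would like to understand hardness for all algorithms, and the running time of one solver is only a proxy for that. Secondly, their counting features take pseudopolynomial time, which rules out large capacities.

We address both limitations. No single instance is hard for all algorithms, because its answer can be stored. What can be hard for all algorithms is a small region of the instance space. We therefore look at the worst case among the instances close to a given one, and compare it with a count of solutions at a similar tolerance.

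\begin{definition}
An instance $I'=(w',p',c')$ with $n$ items is \emph{$\delta$-close} to $I$ if
$$|c'-c|+\|w'-w\|_1\leq\delta\wm\qquad\text{and}\qquad\|p'-p\|_1\leq\delta\pmx.$$
\end{definition}

\begin{definition}
A solution $x$ is \emph{$\delta$-critical} for $I$ if $|w\cdot x-c|\leq\delta\wm$, and $p\cdot x\geq p\cdot x'-\delta\pmx$ for every solution $x'$ with $w\cdot x'\leq c-\delta\wm$. The number of $\delta$-critical solutions is $N_\delta(I)$.
\end{definition}

If all weights exceed $2\delta\wm$, every critical solution is an IMS for the capacity $c+\delta\wm$. One can thus think of $N_\delta(I)$ as the number of near-optimal IMSs that leave almost no capacity unused.

We summarize our contributions for $\delta=n^{-d}$, with a fixed integer $d\geq3$, and for large instances of polynomial encoding length. Let $N=N_\delta(I)$.
\begin{enumerate}
\item A number between $N_\delta(I)$ and $N_{3\delta}(I)$ can be computed in polynomial time. One exact algorithm solves every instance that is $\delta/3$-close to $I$ in $N+1$ times polynomial time (Theorem \ref{thm:upper}). This is the easy direction.
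\item Our main result is a converse (Theorem \ref{thm:main}). Suppose that $\log N$ exceeds a sufficiently large constant times $\log^6n$. Then every subset sum instance with $\Omega(\log N/\log^3n)$ numbers can be encoded, in deterministic polynomial time, by an instance that is $n^2\delta$-close to $I$. If $N\geq2^{n^\varepsilon}$ for a fixed $\varepsilon>0$, then $\Omega(\log N)$ numbers can be encoded. No items are added, and no complexity assumption is used.
\item Assume the nonuniform Exponential Time Hypothesis, as stated in Section \ref{sec:consequences}. If $N\geq2^{n^\varepsilon}$, every exact algorithm needs $N^{\Omega(1)}$ steps on some instance that is $n^2\delta$-close to $I$ (Corollary \ref{cor:local}). The feature also decides which families of instances remain solvable in quasi-polynomial or subexponential time under inverse polynomial perturbations (Corollary \ref{cor:families}).
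\end{enumerate}

Section \ref{sec:related} reviews earlier work. Section \ref{sec:feature} contains the algorithm and the proof of the main result. Section \ref{sec:consequences} derives the consequences for hardness and compares $N_\delta$ with $|X|$. Section \ref{sec:conclusions} lists what remains open.

\section{Related work}
\label{sec:related}
One line of research measures hardness by experiment. It includes the benchmarks of \cite{Pisinger:2005} and \cite{Jooken:2022} and the feature studies of \cite{Smith-Miles:2021} and \cite{Jooken:2023}. Such measurements depend on the solver: \cite{daSilva:2026} report large speedups over \textit{\textbf{Combo}} on these benchmarks. They also observe that difficult instances of Pisinger with large coefficients often come down to a subset sum problem. Theorem \ref{thm:main} shows that subset sum can be found close to every instance with many critical solutions.

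A second line proves lower bounds. \cite{Chvatal:1980}, \cite{Gu:1999} and \cite{Jukna:2011} treat particular families of instances and restricted classes of algorithms. Conditional bounds such as that of \cite{Abboud:2022} cover all algorithms, but concern the worst case over all instances with given size parameters. For constraint satisfaction, \cite{Grohe:2007} and \cite{Marx:2010} proved conditional lower bounds for arbitrary classes of constraint structures. Our results are in this spirit, with a neighbourhood taking the place of the structure. The worst case near a given instance has been studied in stochastic convex optimization under the name local minimax complexity \citep{Chatterjee:2016}. We know of no earlier lower bound of this kind for the knapsack problem.

Smoothed analysis considers random perturbations instead of the worst one. \cite{Beier:2006} show that rounding solves an instance quickly when its optimum is separated from its competitors, and that random perturbations create such a separation. Theorem \ref{thm:upper} is a counting variant of their idea, built on the rounding of \cite{Ibarra:1975}. As for IMSs, they can be listed in $|X|$ times polynomial time \citep{Lawler:1980}, whereas the cheapest one is hard to approximate \citep{Ciccarelli:2026}.

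The proof of Theorem \ref{thm:main} borrows two techniques. Lemma \ref{lem:round} uses dissociated sets in the manner of inverse Littlewood--Offord theory \citep{Tao:2009}. Its strategy of rounding a fractional point and repairing the error with reserved items is familiar from work on subset sums, such as \cite{Conlon:2023}. Lemma \ref{lem:choice} uses the bound on total sensitivity of \cite{Langberg:2010}. We prove the versions that we need.

\section{A feature based on near-optimal maximal solutions}
\label{sec:feature}
Fix an instance $I$ and a tolerance $\delta$ such that $1/\delta\geq2$ is an integer, and let $U=n/\delta$. Scale the weights together with the capacity, and separately the profits, so that $\wm=\pmx=U$. Then $\delta\wm=\delta\pmx=n$. Define
$$a_i=\lceil w_i\rceil,\qquad b_i=\lceil p_i\rceil,\qquad v(z)=(a\cdot z,\;b\cdot z)\quad(z\in\R^n),\qquad\eta=4n.$$
We call $v(z)$ the \emph{value} of $z$. A vector indexed by a subset of the items is extended by zeros, $z_B$ is the restriction of $z$ to $B$, and $e_i$ is a unit vector.

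\subsection{Dynamic programming algorithm}
Call a solution $x$ \emph{safe} if $a\cdot x\leq c-2n$. Safe solutions are feasible. Let
$$Y=\{x\in\{0,1\}^n:\ |a\cdot x-c|<2n,\ \text{and } b\cdot x>b\cdot x'-2n\text{ for every safe }x'\}.$$

\begin{lemma}
\label{lem:basic}
\begin{enumerate}
\item[(i)] $N_\delta(I)\leq|Y|\leq N_{3\delta}(I)$.
\item[(ii)] Every optimal solution is safe or belongs to $Y$.
\item[(iii)] If $x\in Y$, no solution $x'$ satisfies both $a\cdot(x'-x)\leq-\eta$ and $b\cdot(x'-x)\geq\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Rounding raises the weight and the profit of a solution by amounts in $[0,n)$.

(i) If $x$ is $\delta$-critical, then $c-n\leq a\cdot x<c+2n$. For safe $x'$ we have $w\cdot x'\leq c-n$, so $b\cdot x\geq p\cdot x\geq p\cdot x'-n>b\cdot x'-2n$. Hence $x\in Y$. If $x\in Y$, then $|w\cdot x-c|<3n$. Every $x'$ with $w\cdot x'\leq c-3n$ is safe, so $p\cdot x>b\cdot x-n>p\cdot x'-3n$. Hence $x$ is $3\delta$-critical.

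(ii) An optimal $x$ that is not safe has $c-2n<a\cdot x<c+n$. For safe $x'$ it has $b\cdot x\geq p\cdot x\geq p\cdot x'>b\cdot x'-n$.

(iii) The first inequality makes $x'$ safe, and then $b\cdot(x'-x)<2n$.
\end{proof}

\begin{theorem}
\label{thm:upper}
Let $1/\delta\geq2$ be an integer. A number between $N_\delta(I)$ and $N_{3\delta}(I)$ can be computed in time polynomial in $\len{I}$ and $1/\delta$. Moreover, one algorithm, which is given neither $I$ nor $\delta$, solves every instance $I'$ that is $\delta/3$-close to $I$ in time $(N_\delta(I)+1)(\len{I'}/\delta)^{O(1)}$.
\end{theorem}
\begin{proof}
Bellman's recursion counts, for each prefix of the items and each of the at most $(nU+1)^2$ values, the assignments with that value. Membership in $Y$ depends only on the value. The table therefore gives $|Y|$, and backtracking lists $Y$ in polynomial time per element. A second dynamic program, indexed by rounded weight and storing exact profits, finds a best safe solution. By Lemma \ref{lem:basic}, this solves $I$ in time $(N_{3\delta}(I)+1)(\len{I}/\delta)^{O(1)}$.

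On input $I'$, interleave the runs of this procedure for the tolerances $2^{-j}$, $j\geq1$. Give run $j$ a share $2^{-j}$ of the steps, and stop when one run finishes. Some run has $\delta/18<2^{-j}\leq\delta/9$. Since $N_\delta$ is non-decreasing in $\delta$, it suffices to prove $N_{\delta/3}(I')\leq N_\delta(I)$.

Let $x$ be $\delta/3$-critical for $I'$. We have $w'_{\max}\leq2\wm$ and $p'_{\max}\leq2\pmx$. Thus $|w'\cdot x-c'|\leq\frac23\delta\wm$, which gives $|w\cdot x-c|\leq\delta\wm$. If $w\cdot x'\leq c-\delta\wm$, then $w'\cdot x'\leq c'-\frac13\delta w'_{\max}$. It follows that $p'\cdot(x-x')\geq-\frac23\delta\pmx$, and so $p\cdot(x-x')\geq-\delta\pmx$. Hence $x$ is $\delta$-critical for $I$.
\end{proof}

\subsection{The structure of instances with many critical solutions}
We turn to the converse. Suppose that many solutions have exactly the same weight and profit, and that no solution dominates them. Adding one tiny vector to both the weights and the profits then imposes an arbitrary linear equation on these solutions. Two obstacles stand in the way. Critical solutions are only \emph{almost} undominated, and exponentially many other solutions may be slightly better. Lemma \ref{lem:stable} removes these competitors by a small perturbation. Furthermore, the tied solutions must offer independent choices. Lemma \ref{lem:choice} provides them. Both rest on a rounding statement, Lemma \ref{lem:round}.

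Fix a rational $\theta\in(0,1)$ and let $L=\log|Y|$. Until the end of this section we assume that
\begin{equation}
\label{eq:large}
L\geq C\log^6U,
\end{equation}
where $C$ is sufficiently large in terms of $\theta$. Note that $L\leq n<U$. Put
$$\ell=\frac{\log U}{\log L}\geq1,\qquad k=\lceil5\log U\rceil,\qquad h=\lceil L^{1/6}\rceil,\qquad R=\lfloor36\ell\rfloor+1.$$
Let $M$ be the largest power of two with $2M\leq L^{\theta/37}$, and let $\Lambda=\eta(2M)^R$. For large $C$ we have
\begin{equation}
\label{eq:par}
R\leq37\ell\leq8k,\qquad hk\leq U,\qquad 2\leq M\leq n,\qquad\log M\geq\frac{\theta\log L}{74},\qquad\Lambda\leq\eta U^\theta.
\end{equation}
We will often use the following count. The nonnegative integer vectors $z$ with $\|z\|_1\leq U$ have at most $(U^2+1)^2<2^k$ different values.

\begin{lemma}
\label{lem:segments}
There are a solution $x\in Y$ and at least $L/(2k)-1$ disjoint nonempty sets of items, called \emph{segments}, with the following property. Every segment $B$ has $M$ distinct \emph{alternatives} in $\{0,1\}^B$, one of which is $x_B$. All of them have the value $v(x_B)$, and each item of $B$ is selected in some but not all of them.
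\end{lemma}
\begin{proof}
Given a solution, scan the items in order. Close the current interval as soon as at least $M$ assignments of that interval have the same value as the solution has on it. The assignment on a closed interval is determined by the length of the interval, its last bit, the value of the preceding bits, and their rank among the fewer than $M$ assignments with that value. This leaves at most $2n\cdot2^kM\leq4^k$ possibilities. The final unclosed interval is determined by a value and a rank, which leaves at most $4^k/2$ possibilities.

Hence at most $4^{k(K+1)}$ solutions have $K$ or fewer closed intervals, and some $x\in Y$ has at least $L/(2k)-1$. In each of its closed intervals, choose $M$ assignments of the same value, including that of $x$. Then discard the items on which they all agree.
\end{proof}

From now on, $x$ and the segments are fixed. Let $y$ equal the average of the alternatives on each segment, and equal $x$ elsewhere. For every item $i$ in a segment,
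\begin{equation}
\label{eq:interior}
1/M\leq y_i\leq1-1/M.
\end{equation}
The next lemma says that a fractional change of $x$ can be made integral without changing its value, provided that a lattice condition in fewer than $R$ dimensions holds.

\begin{lemma}
\label{lem:round}
Let $\mathcal C$ be a set of segments. There is a subset $\mathcal G\subseteq\mathcal C$ with $|\mathcal C\setminus\mathcal G|\leq(h+2)k^3$, whose union we call $G$, and a linear map $\pi$ on $\R^G$ of rank less than $R$, such that:
\begin{enumerate}
\item[(i)] $\pi(z)=0$ implies $v(z)=0$.
\item[(ii)] $\pi((y-x)_B)=0$ for all $B\in\mathcal G$.
\item[(iii)] Let $\xi\in\R^G$ satisfy $x+\xi\in[0,1]^n$ and $\pi(\xi)\in\pi(\Z^G)$. Then there is a solution $x'$ with $v(x'-x)=v(\xi)$. It agrees with $x$ outside the segments of $\mathcal C$, and $x'_i=x_i+\xi_i$ for every $i\in G$ with $\xi_i\in\Z$.
\end{enumerate}
\end{lemma}
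\begin{proof}
Call a set $D$ of items \emph{dissociated} if no nonzero vector in $\{-1,0,1\}^D$ has value zero. The subsets of such a set have distinct values, so $|D|<k$. If $D$ is dissociated and $D\cup\{i\}$ is not, then $v(e_i)$ is the value of a vector in $\{-1,0,1\}^D$.

\emph{Reserved segments.} Let $T=(h+1)k^2$. For $j=1,\ldots,T$, build a dissociated set $D_j$ greedily. As long as an item of an unreserved segment of $\mathcal C$ can be added, add it and reserve its segment. At most $Tk$ segments are reserved, and each contains exactly one item of $D_1\cup\dots\cup D_T$. Let $G^+$ be the union of the unreserved segments of $\mathcal C$. We claim:
\begin{quote}
$(*)$ If $r\in\Z^{G^+}$ and $\|r\|_1\leq T$, the reserved segments can be reassigned so that their value, compared with $x$, changes by exactly $v(r)$.
\end{quote}
Write $r$ as a sum of at most $T$ signed unit vectors. Replace the $j$-th one by a vector in $\{-1,0,1\}^{D_j}$ of the same value. For each item that receives the coefficient $+1$, take an alternative of its segment that omits the item, and insert it. For each item that receives $-1$, take an alternative that contains the item, and remove it. These items lie in different segments, so $(*)$ follows.

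\emph{The map $\pi$.} Let $D$ be a maximal dissociated subset of $G^+$. There is a linear map $\varphi:\R^{G^+}\to\R^D$ with $\varphi(e_i)\in\{-1,0,1\}^D$ and $v(\varphi(z))=v(z)$. Let $D'\subseteq D$ be maximal such that no nonzero vector in $\{-h,\ldots,h\}^{D'}$ has value zero. The vectors in $\{0,\ldots,h\}^{D'}$ have distinct values, so $(h+1)^{|D'|}<2^k$. As $k\leq6\log U$, this gives $|D'|<36\ell<R$. For each $i\in D\setminus D'$ there is a vector $\rho_i\in\{-h,\ldots,h\}^{D'\cup\{i\}}$ of value zero whose $i$-th entry is nonzero. These vectors are linearly independent.

Now scan the unreserved segments. If a segment $B$ has an alternative $x_B+g_B$ such that $\varphi(g_B)$ lies outside the span of the earlier such images, record $g_B$ and call $B$ \emph{spare}. Fewer than $k$ segments are spare. Let $\mathcal G$ consist of the segments of $\mathcal C$ that are neither reserved nor spare. Then $|\mathcal C\setminus\mathcal G|\leq Tk+k\leq(h+2)k^3$.

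Let $V\subseteq\R^D$ be spanned by all $\rho_i$ and all $\varphi(g_B)$, and define $\pi(z)=\varphi(z)+V\in\R^D/V$. Its rank is at most $|D'|$. Every vector of $V$ has value zero, which proves (i). If $B\in\mathcal G$, then $\varphi$ maps the difference between any alternative and $x_B$ into $V$. Averaging proves (ii).

\emph{Rounding.} Let $\pi(\xi)=\pi(z)$ with $z\in\Z^G$, and write $\varphi(\xi-z)=\sum_B\alpha_B\varphi(g_B)+\sum_i\beta_i\rho_i$. Put
$$\xi^+=\xi+\sum_B(\lceil\alpha_B\rceil-\alpha_B)g_B,\qquad z^+=z+\sum_B\lceil\alpha_B\rceil g_B.$$
Then $x+\xi^+\in[0,1]^n$, $v(\xi^+)=v(\xi)$ and $\varphi(\xi^+-z^+)=\sum_i\beta_i\rho_i$.

Consider the polytope of all $\zeta\in\R^{G^+}$ that satisfy $x+\zeta\in[0,1]^n$ and $\varphi(\zeta)=\varphi(\xi^+)$, and that agree with $\xi^+$ on the integral coordinates of $\xi^+$. It contains $\xi^+$, and each of its vertices has at most $|D|$ fractional coordinates. Round a vertex down and call the result $\zeta$. Then $x+\zeta$ is a solution and $\|\varphi(\xi^+-\zeta)\|_1\leq k^2$. Let
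$$r=\varphi(z^+-\zeta)+\sum_i\lfloor\beta_i\rfloor\rho_i=\varphi(\xi^+-\zeta)-\sum_i(\beta_i-\lfloor\beta_i\rfloor)\rho_i.$$
The first expression shows that $r$ is integral. The second shows that $\|r\|_1\leq k^2+hk^2=T$ and $v(r)=v(\xi)-v(\zeta)$. Starting from $x+\zeta$, reassign the reserved segments according to $(*)$. The result is the required $x'$.
\end{proof}

\subsection{From near ties to exact ties}
Apply Lemma \ref{lem:round} to the set of all segments. Divide the resulting set $\mathcal G$ into $2R$ parts whose numbers of segments differ by at most one. Let $E_1,\ldots,E_{2R}$ be the item sets of these parts. For a set $E$ of items, let
$$\Delta(E)=\{x'-x:\ x'\text{ is a solution that agrees with }x\text{ outside }E\}.$$
A \emph{tie} is a vector in $\Delta(E)$ of value zero.

\begin{lemma}
\label{lem:stable}
There are a part $E\in\{E_1,\ldots,E_{2R}\}$ and a vector $u\in\R^E$ with $\|u\|_1\leq\Lambda$ such that $u\cdot z=0$ for every tie $z\in\Delta(E)$, and one of the following holds:
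\begin{enumerate}
\item[(W)] $(a+u)\cdot z\geq0$ for every $z\in\Delta(E)$ with $b\cdot z\geq0$;
\item[(P)] $(b+u)\cdot z\leq0$ for every $z\in\Delta(E)$ with $a\cdot z\leq0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that no such $E$ and $u$ exist. Let $\Lambda_j=\eta(2M)^j$ for $0\leq j\leq R$, and for $1\leq j\leq R$ let
$$A_j=\{z\in\Delta(E_j):\ b\cdot z\geq0,\ a\cdot z\leq\Lambda_j\}.$$
Choose $z_1\in A_1,z_2\in A_2,\ldots$ with linearly independent images under $\pi$ for as long as possible. The rank of $\pi$ is less than $R$, so this fails at some index $j\leq R$. Then $\pi(A_j)$ lies in the span of $\pi(z_1),\ldots,\pi(z_{j-1})$.

Let $Q$ be the cone generated by $A_j$ and the negatives of the ties in $\Delta(E_j)$. Those ties belong to $A_j$, so $\pi(Q)$ lies in the same span. Also, $b\cdot z\geq0$ for all $z\in Q$.

Assume for a moment that $a\cdot z+\Lambda_j\|z\|_\infty\geq0$ for all $z\in Q$. With $u$ ranging over $\R^{E_j}$, the minimax theorem gives
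$$\max_{\|u\|_1\leq\Lambda_j}\ \min_{z\in Q,\ \|z\|_\infty\leq1}(a+u)\cdot z=\min_{z\in Q,\ \|z\|_\infty\leq1}\big(a\cdot z+\Lambda_j\|z\|_\infty\big)\geq0.$$
A maximizer $u$ satisfies $(a+u)\cdot z\geq0$ on $Q$. In particular, it vanishes on ties. If $z\in\Delta(E_j)\setminus A_j$ and $b\cdot z\geq0$, then $a\cdot z>\Lambda_j\geq|u\cdot z|$. Thus (W) holds for $E_j$, contrary to our supposition.

After scaling, we therefore have a vector $z\in Q$ with $\|z\|_\infty=1/M$ and $a\cdot z<-\Lambda_j/M=-2\Lambda_{j-1}$. Write $\pi(z)=\sum_{i=1}^{j-1}\alpha_i\pi(z_i)$ and put
$$\xi=(y-x)_{E_j}+z+\sum_{i=1}^{j-1}(\lceil\alpha_i\rceil-\alpha_i)z_i.$$
The parts are disjoint, so \eqref{eq:interior} gives $x+\xi\in[0,1]^n$. By Lemma \ref{lem:round}(ii), $\pi(\xi)=\pi(\sum_i\lceil\alpha_i\rceil z_i)\in\pi(\Z^G)$. The vector $(y-x)_{E_j}$ has value zero, and $\Lambda_0+\dots+\Lambda_{j-1}\leq2\Lambda_{j-1}$. Hence
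$$a\cdot\xi\leq-2\Lambda_{j-1}+\sum_{i=1}^{j-1}\Lambda_i\leq-\eta\qquad\text{and}\qquad b\cdot\xi\geq0.$$

Repeat the argument on $E_{R+1},\ldots,E_{2R}$ with $(-b,-a)$ in place of $(a,b)$. Up to the sign of $u$, this turns (W) into (P). We obtain a vector $\xi'$ supported on those parts, with $x+\xi'\in[0,1]^n$, $\pi(\xi')\in\pi(\Z^G)$, $a\cdot\xi'\leq0$ and $b\cdot\xi'\geq\eta$. The supports of $\xi$ and $\xi'$ are disjoint, so Lemma \ref{lem:round}(iii) applies to $\xi+\xi'$. It yields a solution $x'$ with $a\cdot(x'-x)\leq-\eta$ and $b\cdot(x'-x)\geq\eta$. This contradicts Lemma \ref{lem:basic}(iii).
\end{proof}

Fix $E$ and $u$ as in Lemma \ref{lem:stable}. We next deal with the items outside $E$.

\begin{lemma}
\label{lem:exact}
There are nonnegative vectors $\hat w,\hat p\in\R^n$, positive on $E$, with $\|\hat w-a\|_1\leq2n\Lambda$ and $\|\hat p-b\|_1\leq2n\Lambda$, such that:
\begin{enumerate}
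\item[(i)] Every tie $z\in\Delta(E)$ has $\hat w\cdot z=\hat p\cdot z=0$.
\item[(ii)] If a solution $x'$ has $\hat w\cdot x'\leq\hat w\cdot x$ and $\hat p\cdot x'\geq\hat p\cdot x$, then both are equalities and $x'$ agrees with $x$ outside $E$.
\end{enumerate}
\end{lemma}
\begin{proof}
On $E$, let $(\hat w,\hat p)=(a+u+\frac{b}{nU},\,b)$ in case (W), and $(\hat w,\hat p)=(a,\,b+u+\frac{a}{nU})$ in case (P). This changes $a$ and $b$ by at most $\Lambda+1$ in the 1-norm, and (i) holds. For $z\in\Delta(E)$, we have $\hat w\cdot z\geq\hat p\cdot z/(nU)$ whenever $\hat p\cdot z\geq0$ in case (W). We have $\hat p\cdot z\leq\hat w\cdot z/(nU)$ whenever $\hat w\cdot z\leq0$ in case (P). In both cases,
\begin{equation}
\label{eq:tight}
z\in\Delta(E)\ \text{ and }\ \hat w\cdot z\leq0\leq\hat p\cdot z\quad\Longrightarrow\quad\hat w\cdot z=\hat p\cdot z=0.
\end{equation}
Let $i\in E$. The alternatives of its segment give ties $z$ and $z'$ with $z+e_i\in\Delta(E)$ and $z'-e_i\in\Delta(E)$. The first vector shows $\hat w_i>0$ in case (W), and the second shows $\hat p_i>0$ in case (P).

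For $i\notin E$, define
$$(\hat w_i,\hat p_i)=\begin{cases}(\max\{a_i-2\Lambda,0\},\ b_i+2\Lambda)&\text{if }x_i=1,\\(a_i+2\Lambda,\ \max\{b_i-2\Lambda,0\})&\text{if }x_i=0.\end{cases}$$
The norm bounds hold because $E$ is nonempty.

Let $x'$ be as in (ii). Obtain $x''$ from $x'$ by resetting to $x_i$ every coordinate with $\hat w_i=0$ or $\hat p_i=0$. Each actual change adds a profitable item of weight zero or removes an item of positive weight and profit zero. So $x''$ satisfies both inequalities of (ii), and at least one is strict if $x''\neq x'$.

Let $z=x''-x$, and suppose that $z$ has $q$ nonzero coordinates outside $E$. No coefficient was truncated on these coordinates, so
$$0\geq\hat w\cdot z\geq a\cdot z+2q\Lambda-\Lambda-1,\qquad0\leq\hat p\cdot z\leq b\cdot z-2q\Lambda+\Lambda+1.$$
Since $\Lambda-1\geq\eta$, Lemma \ref{lem:basic}(iii) forces $q=0$. Now \eqref{eq:tight} gives two equalities, and hence $x''=x'$.
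\end{proof}

\subsection{Encoding subset sum}
The \emph{rare setting} of an item $i$ in a segment is 1 if $y_i\leq1/2$, and 0 otherwise. We will store $t$ bits in a group of $2^t$ items by giving exactly one of them its rare setting. This avoids the logarithmic loss of storing one bit per item when the solutions are sparse.

\begin{lemma}
\label{lem:choice}
There are disjoint groups $\Gamma_1,\ldots,\Gamma_q\subseteq E$ of sizes $2^{t_1},\ldots,2^{t_q}$ with
$$t_1+\dots+t_q\geq\frac{L\log M}{320kR^2}$$
and the following property. For every choice of one item from each group, there is a tie $z\in\Delta(E)$ such that, among the items of the groups, exactly the chosen ones have their rare setting in $x+z$.
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:round} again, now to the segments contained in $E$. In this proof, $\mathcal G$, $G$ and $\pi$ refer to this second application, and $K=|\mathcal G|$. Each application loses at most $4L^{1/6}k^3$ segments. By Lemma \ref{lem:segments}, \eqref{eq:large} and $R\leq8k$,
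$$K\geq\frac{L}{4kR}-12L^{1/6}k^3\geq\frac{L}{8kR}\geq\max\{40R,\ 16\log M\}.$$

For $i\in G$, let $\mu_i=\min\{y_i,1-y_i\}$, and define the \emph{level} $t(i)=\lceil\log(1/\mu_i)\rceil$. Then $1\leq t(i)\leq\log M$ and $\mu_i<2^{1-t(i)}$. A uniformly random alternative of a segment has entropy $\log M$. Its $i$-th coordinate has entropy at most $2\mu_i\log(1/\mu_i)$. By subadditivity of entropy,
$$H:=\sum_{i\in G}\mu_it(i)\geq\tfrac12K\log M.$$

Let $Z=\{\pi(\xi):|\xi_i|\leq\mu_i\text{ for all }i\in G\}$. This is the unit ball of a norm $\|\cdot\|_Z$ on $\pi(\R^G)$. Put $\sigma_i=\|\pi(e_i)\|_Z$. We claim that
\begin{equation}
\label{eq:sens}
\sum_{i\in G}\mu_i\sigma_i\leq R.
\end{equation}
The dual unit ball consists of the linear forms $\lambda$ with $\sum_i\mu_i|\lambda(\pi(e_i))|\leq1$. Choose in it a basis $\lambda_1,\lambda_2,\ldots$ of largest absolute determinant. By Cramer's rule, every form in the dual ball has coordinates in $[-1,1]$ with respect to this basis. Thus $\sigma_i\leq\sum_j|\lambda_j(\pi(e_i))|$. Multiplying by $\mu_i$ and summing proves \eqref{eq:sens}.

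Call $i$ \emph{good} if $\sigma_i\leq2Rt(i)/H$. By \eqref{eq:sens}, the other items contribute at most $H/2$ to $H$. For each $t$, divide the good items of level $t$ into groups of size $2^t$ and one smaller remainder. A group or remainder of level $t$ has $\sum\mu_i<2$, so it contributes less than $2t$ to $H$. The remainders together contribute at most $2\log^2M\leq H/4$. Hence the levels of the groups sum to at least $H/8$.

Select groups one at a time, and stop just before the sum $m$ of their levels would exceed $H/(10R)$. Then
$$m\geq\frac{H}{10R}-\log M\geq\frac{K\log M}{40R}\geq\frac{L\log M}{320kR^2}.$$
Let $J$ be the union of the selected groups. We have $\sum_{i\in J}\mu_i\sigma_i\leq4Rm/H\leq2/5$.

Now choose one item from each selected group. Their numbers $\sigma_i$ sum to at most $2Rm/H\leq1/5$. Let $\zeta\in\R^J$ be the prescribed 0-1 assignment of $J$ minus $y_J$. Then $|\zeta_i|\leq1$ for the chosen items and $|\zeta_i|=\mu_i$ for the others, so $\|\pi(\zeta)\|_Z\leq3/5$.

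Write $Z=Z_J+Z_{G\setminus J}$, where the summands come from the coordinates inside and outside $J$. Since $Z_J\subseteq\frac25Z$, comparing support functions gives $Z_{G\setminus J}\supseteq\frac35Z$. We can therefore extend $\zeta$ to $G$ so that $\pi(\zeta)=0$ and $|\zeta_i|\leq\mu_i$ outside $J$. The vector $\xi=(y-x)_G+\zeta$ has $x+\xi\in[0,1]^n$ and $\pi(\xi)=0$, and $x+\xi$ is the prescribed assignment on $J$. Parts (i) and (iii) of Lemma \ref{lem:round} give the required tie.
\end{proof}

A subset sum instance $S$ consists of nonnegative integers $s_1,\ldots,s_m$ and a nonnegative integer target $s_0$. It is \emph{solvable} if some subset of the numbers sums to $s_0$.

\begin{theorem}
\label{thm:main}
For every fixed rational $\theta\in(0,1)$ there are constants $C,\gamma>0$ with the following property. Let $I$ be any instance with $n$ items, let $1/\delta\geq2$ be an integer, and suppose that $N=N_\delta(I)$ satisfies $\log N\geq C\log^6(n/\delta)$. Let $S$ be any subset sum instance with at most
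$$\gamma\,\log N\left(\frac{\log\log N}{\log(n/\delta)}\right)^3$$
numbers. In deterministic time polynomial in $\len{I}$, $\len{S}$ and $1/\delta$, one can compute an instance $I_S$ and a number $P$ such that:
\begin{enumerate}
\item[(i)] $I_S$ is $24n\delta(n/\delta)^\theta$-close to $I$.
\item[(ii)] The optimal profit of $I_S$ is at least $P$ if and only if $S$ is solvable.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma \ref{lem:basic}(i), $L\geq\log N$, so \eqref{eq:large} holds. By \eqref{eq:par}, the groups of Lemma \ref{lem:choice} have $\sum_jt_j\geq\gamma L/\ell^3$ for some $\gamma>0$ that depends only on $\theta$. This bound increases with $L$. We may therefore pad $S$ with zeros and split its numbers into lists of lengths $t_1,\ldots,t_q$.

\emph{The equation.} Match the items of $\Gamma_j$ bijectively with the subsets of the $j$-th list, and let $\bar s_i$ be the sum of the subset matched with item $i$. For a solution $x'$, let $\chi_i\in\{x'_i,1-x'_i\}$ indicate that $i$ has its rare setting. Consider the equation
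\begin{equation}
\label{eq:code}
\sum_{j=1}^q\sum_{i\in\Gamma_j}\Big((n+1)^{j-1}+(n+1)^q\bar s_i\Big)\chi_i=\sum_{j=1}^q(n+1)^{j-1}+(n+1)^qs_0.
\end{equation}
Reading it in base $n+1$ shows that it holds exactly when each group has one item in its rare setting and the corresponding subsets sum to $s_0$. Add the equation $\sum_{i\notin E}x'_i=\sum_{i\notin E}x_i$ to \eqref{eq:code}, and write the result as $f\cdot x'=f_0$. Then $f$ is integral and $f_i=1$ outside $E$. For solutions that agree with $x$ outside $E$, the new equation is equivalent to \eqref{eq:code}.

\emph{The instance.} We show below that $u$, and hence $\hat w$ and $\hat p$, can be taken rational. Let $\kappa$ be a common denominator of $\hat w$ and $\hat p$, and let $\tau=1/(\kappa(\|f\|_1+|f_0|+1))$. Define $I_S=(w',p',c')$ and $P$ by
$$w'=\hat w+\tau f,\qquad p'=\hat p+\tau f,\qquad c'=\hat w\cdot x+\tau f_0,\qquad P=\hat p\cdot x+\tau f_0.$$
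Positive entries of $\hat w$ and $\hat p$ are at least $1/\kappa$ and stay positive. Zero entries lie outside $E$ and become $\tau$. The capacity is positive as well, because $x$ selects an item in every segment.

Suppose that $w'\cdot x'\leq c'$ and $p'\cdot x'\geq P$. Since $|\tau(f\cdot x'-f_0)|<1/\kappa$, we get $\hat w\cdot x'\leq\hat w\cdot x$ and $\hat p\cdot x'\geq\hat p\cdot x$. By Lemma \ref{lem:exact}(ii), these are equalities and $x'$ agrees with $x$ outside $E$. The two original inequalities now read $f\cdot x'\leq f_0$ and $f\cdot x'\geq f_0$. So \eqref{eq:code} holds and $S$ is solvable.

Conversely, a solution of $S$ chooses one item from each group. Let $z$ be the tie that Lemma \ref{lem:choice} gives for this choice. Then $x'=x+z$ satisfies \eqref{eq:code}, and Lemma \ref{lem:exact}(i) gives $w'\cdot x'=c'$ and $p'\cdot x'=P$. This proves (ii).

\emph{The distance.} From $\|a-w\|_1<n$, $|a\cdot x-c|<2n$ and Lemma \ref{lem:exact} we obtain
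$$|c'-c|+\|w'-w\|_1\leq4n\Lambda+3n+1\leq6n\Lambda\leq24n^2U^\theta=24n\delta U^\theta\wm.$$
The same bound holds for $\|p'-p\|_1$, and $\pmx=\wm$. Undoing the initial scaling proves (i).

\emph{The running time.} For Lemma \ref{lem:segments}, take the acyclic graph whose nodes are pairs of a position and a prefix value. An arc represents an interval of items together with a value attained on it. It has length one if at least $M$ assignments attain that value, and length zero otherwise. Dynamic programming gives these counts. A longest path from the empty prefix to a final node with a value in $v(Y)$ gives $x$ and the segments, and backtracking gives the alternatives.

In Lemma \ref{lem:round}, the sets $D_j$, $D$, $D'$, the map $\varphi$ and the vectors $\rho_i$ are found by exhaustive search. This takes polynomial time because $3^k$ and $(2h+1)^{|D'|+1}$ are both $U^{O(1)}$. The spare segments and $\pi$ then follow by linear algebra. The numbers $\sigma_i$ in Lemma \ref{lem:choice} are optimal values of explicit linear programs.

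Finally, for each part and each of (W) and (P), the admissible vectors $u$ in Lemma \ref{lem:stable} form a polytope defined by integer constraints of polynomial encoding length. To separate over it, check $\|u\|_1$, and use dynamic programming to minimize and maximize $u\cdot z$ over the vectors $z\in\Delta(E)$ of each value. Given such a separation routine, the ellipsoid method finds a rational point or certifies emptiness in polynomial time \citep{GLS:1988}. By Lemma \ref{lem:stable}, one of these $4R$ polytopes is nonempty.
\end{proof}

\section{Consequences for problem instance hardness}
\label{sec:consequences}
In this section, $\mathcal I$ is an arbitrary family of instances whose encoding lengths are bounded by a polynomial in $n$. We take $\delta=n^{-d}$ for a fixed integer $d\geq3$, and $\theta=1/(2d+2)$. For large $n$, the distance in Theorem \ref{thm:main} is then at most $n^{2-d}$. Write $m$ for the number of subset sum numbers that the theorem allows. Whenever the theorem applies,
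\begin{equation}
\label{eq:m}
m=\Omega(\log N/\log^3n),\qquad\text{and}\qquad m=\Omega(\log N)\ \text{ if }N\geq2^{n^\varepsilon}\text{ for a fixed }\varepsilon>0.
\end{equation}
One consequence needs no hypothesis. Suppose that a deterministic polynomial-time generator produces, for every $n$, an instance with $n$ items and $N\geq2^{n^\varepsilon}$. Then the knapsack problem is NP-hard on the instances that are $n^{2-d}$-close to its outputs.

\subsection{Lower bounds for all algorithms}
We use the nonuniform, almost-everywhere form of the Exponential Time Hypothesis. It is stated in terms of clauses, as the sparsification lemma of \cite{IPZ:2001} allows.
\begin{quote}
\textbf{Nonuniform ETH.} There is a $\beta>0$ such that, for all large $s$, every Boolean circuit that decides satisfiability of 3-CNF formulas with at most $s$ clauses has at least $2^{\beta s}$ gates.
\end{quote}
Algorithms below are deterministic Turing machines.

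\begin{corollary}
\label{cor:local}
Assume the nonuniform ETH, and fix $d\geq3$ and $\varepsilon>0$. There is a $\gamma'>0$ such that the following holds for every exact algorithm. If $I\in\mathcal I$ has sufficiently many items and $N=N_{n^{-d}}(I)\geq2^{n^\varepsilon}$, then the algorithm takes at least $N^{\gamma'}$ steps on some instance of encoding length $n^{O(1)}$ that is $n^{2-d}$-close to $I$.
\end{corollary}
\begin{proof}
The textbook reduction turns a formula with at most $m/8$ clauses into a subset sum instance $S$ with at most $m$ numbers of $O(m)$ bits \citep{Cormen:2009}. Suppose that the algorithm takes at most $T$ steps on all the resulting instances $I_S$. Hard-wire $I$, and simulate both reductions and the algorithm by a circuit. The hypothesis gives
\begin{equation}
\label{eq:circuit}
2^{\beta\lfloor m/8\rfloor}\leq T^2n^{O(1)}.
\end{equation}
By \eqref{eq:m}, $m=\Omega(\log N)$, and $\log N\geq n^\varepsilon$ absorbs the polynomial factor.
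\end{proof}

Say that $\mathcal I$ is \emph{robustly solvable in time $F(n)$} if, for some $d$, one algorithm solves every instance $I'$ that is $n^{-d}$-close to a member of $\mathcal I$ in time $F(n)\len{I'}^{O(1)}$.

\begin{corollary}
\label{cor:families}
Assume the nonuniform ETH. Let $\mathcal F$ be one of the classes of functions $2^{(\log n)^{O(1)}}$, $2^{O(n^\varepsilon)}$ and $2^{o(n^\varepsilon)}$, where $0<\varepsilon\leq1$ is fixed. Then $\mathcal I$ is robustly solvable in a time from $\mathcal F$ if and only if, for some $d$, the feature $N_{n^{-d}}$ is bounded on $\mathcal I$ by a function from $\mathcal F$.
\end{corollary}
\begin{proof}
If the feature is so bounded, Theorem \ref{thm:upper} gives robust solvability at distance $n^{-d-1}$.

Conversely, let $\mathcal I$ be robustly solvable in time $F\in\mathcal F$ at distance $n^{2-d}$, where we may take $d\geq3$. Let $N=N_{n^{-d}}(I)$ for $I\in\mathcal I$. If Theorem \ref{thm:main} does not apply, then $N\leq2^{O(\log^6n)}$. Otherwise \eqref{eq:circuit} gives $m=O(\log(nF(n)))$. The first bound in \eqref{eq:m} settles the quasi-polynomial class. For the other classes, either $N<2^{n^{\varepsilon/2}}$, or the second bound gives $\log N=O(\log(nF(n)))$.
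\end{proof}

\subsection{Comparison with the number of inclusionwise maximal solutions}
Many near-optimal IMSs do not by themselves make a neighbourhood hard. Following \cite{Jeroslow:1974}, take an even number $n$ of items with $w_i=p_i=2$. The capacities $n$ and $n+1$ give the same $\binom{n}{n/2}$ IMSs, all of them optimal. For $\delta<1/2$, all of them are critical in the first instance, and no solution is critical in the second. Under the nonuniform ETH, inverse polynomial neighbourhoods of the first instance need time $2^{\Omega(n)}$. Those of the second are solvable in polynomial time.

The feature $|X|$ becomes the right one if the profits are unknown and the capacity may be lowered by less than $\wm$. On the one hand, listing $X$ solves the instance for any profits in $|X|$ times polynomial time \citep{Lawler:1980}. On the other hand, we have the following bound.

\begin{corollary}
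\label{cor:ims}
Assume the nonuniform ETH, and fix $d\geq3$, $\varepsilon>0$ and an exact algorithm. Let $(w,p,c)\in\mathcal I$ have sufficiently many items and $|X|\geq2^{n^\varepsilon}$. Then there is an IMS, of weight $c'$ say, such that the algorithm takes $|X|^{\Omega(1)}$ steps on some instance of encoding length $n^{O(1)}$ that is $n^{2-d}$-close to $(w,w,c')$.
\end{corollary}
\begin{proof}
Let $\delta=n^{-d}$. As $|X|>1$, every IMS omits an item, so its weight lies in $(c-\wm,c]$. Some subinterval of length $\delta\wm$ contains the weights of at least $\delta|X|$ IMSs. Let $c'$ be one of these weights. All these IMSs are $\delta$-critical for $(w,w,c')$. Apply Corollary \ref{cor:local} with $\varepsilon/2$.
\end{proof}

\cite{Jooken:2023} ask whether $|X|$ can be approximated efficiently. Unless $\mathrm P=\mathrm{NP}$, even a factor $2^{n/7}$ cannot be guaranteed in polynomial time. This follows from the unit-item construction that \cite{Ciccarelli:2026} use for the cheapest IMS. Given positive numbers $s_1,\ldots,s_m$ and a target $s_0$, take items of weights $(8m+1)s_i$, add $8m$ items of weight one, and let $c=(8m+1)s_0+4m$. If the target is attainable, then $|X|\geq\binom{8m}{4m}\geq2^{4m}$. Otherwise every IMS contains all unit items, so $|X|\leq2^m$. The ratio is at least $2^{n/3}$.

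\subsection{Discussion}
Corollary \ref{cor:local} limits what other features can promise. Suppose that some features yield a valid upper bound on the running time of an exact algorithm, and that this bound changes at most polynomially on the $n^{2-d}$-neighbourhood of $I$. Under the assumptions of that corollary, the bound is at least $N^{\Omega(1)}$ at $I$.

Our results concern the worst instance in a neighbourhood. They do not say that $I$ itself is hard, or that a random perturbation of it is. Perturbations are measured against the largest weight and profit, so they can change very small items completely. The hard instances may also need many more digits than $I$, which cannot be avoided for a problem with a pseudopolynomial algorithm. Finally, our constants are large, and we make no claim about predictions at benchmark sizes.

\section{Conclusions and further work}
\label{sec:conclusions}
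\cite{Jooken:2022,Jooken:2023} proposed that the properties of maximal solutions indicate which knapsack instances are hard. We proved a version of this proposal that does not refer to any solver. The relevant solutions are those that are nearly optimal and nearly fill the knapsack. At inverse polynomial tolerance, their number $N$ bounds the time needed for all nearby instances, up to a polynomial factor. If $N\geq2^{n^\varepsilon}$ and the nonuniform ETH holds, every algorithm needs $N^{\Omega(1)}$ steps in a polynomially larger neighbourhood.

Three questions remain open. Theorem \ref{thm:main} says nothing below its quasi-polynomial threshold, so we do not know whether Corollary \ref{cor:families} also holds for polynomial time. We also do not know the right feature when each coefficient may only change relative to its own size. Finally, it would be useful to test whether $|Y|$, computed at a few coarse tolerances, can replace the pseudopolynomial features in empirical hardness models.

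\end{document}
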